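\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tphi}{\widetilde\varphi}

\title{Zeroth-order Convex Optimization on Any Convex Body with Nearly Linear Oracle Complexity and Nearly $1/d$ Adversarial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize $f=\EE f(\cdot,\xi)$ over an arbitrary known convex body in $\R^d$, using function values corrupted by a fixed adversarial function of magnitude at most $\Delta$. The realizations $f(\cdot,\xi)$ are convex, and each may be evaluated at several adaptively chosen points. Their oscillation has $\alpha$-th moment at most $M^\alpha$ for some $\alpha\in(1,2]$, so the variance may be infinite. We prove that $\tO(d(M/\eps)^{\alpha/(\alpha-1)})$ values suffice for an $\eps$-solution, even when $\Delta$ is as large as $\eps^2/(Md)$ up to logarithms. The number of values is optimal up to logarithms in the worst case over bodies. At fixed relative accuracy so is the noise level: on some polytopes, noise of order $\eps\log^4(d)/d$ rules out every method with polynomially many calls. In particular, at fixed relative accuracy an approximately convex function can be minimized with nearly $d$ values, where simulated annealing uses about $d^{4.5}$. The results concern oracle complexity only, and the two bounds on the noise differ by a factor $M/\eps$ and logarithms.
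\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\cX}\big\{f(x):=\EE_\xi f(x,\xi)\big\},
\end{equation}
where $\cX\subset\R^d$ is a known convex body, $d\ge2$, and every realization $f(\cdot,\xi)$ is convex. The method sees only values $f(x,\xi)+\delta(x,\xi)$, where $\delta$ is an unknown function bounded by $\Delta$. One may think of a simulator in which $\xi$ is the random seed and $\delta$ is a modelling or rounding error. We judge a method by the number of values it needs and by the level $\Delta$ it tolerates.

In Euclidean geometry these two criteria are compatible. For $1$-Lipschitz functions on the unit ball, two-point methods use $\sim d\eps^{-2}$ values \cite{duchi,shamir}, and this rate persists under noise $\sim\eps^2/\sqrt d$ \cite{gasnikov}. For $\eps\ge d^{-1/2}$, neither quantity can be improved beyond logarithms \cite{zhang,risteski}. Admissible noise for other Euclidean classes is studied in \cite{pasechnyuk,loginov}. Our starting point is the work of Kornilov et al.\ \cite{kornilov}. They kept the same noise level while assuming only a finite $\alpha$-th moment of the Lipschitz constant. Their method uses $\sim(\sqrt d/\eps)^{\alpha/(\alpha-1)}$ values, and they asked whether its dependence on $d$ is necessary.

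These guarantees deteriorate outside Euclidean geometry. For example, $\|x-x^*\|_\infty$ has oscillation at most $2$ on the cube $[-1,1]^d$, but its Lipschitz constant times the Euclidean radius is $\sqrt d$. At fixed accuracy, the two complexity bounds above become $d^2$ and $d^{\alpha/(\alpha-1)}$. Gaps between upper and lower bounds in non-Euclidean norms are recorded in \cite{janz,dorn}.

Two classical approaches apply to every convex body. Cutting-plane methods use $\tO(d^2)$ values \cite{protasov,lsv}, which is optimal at high accuracy \cite{kerger,zhang}, but they require exact or very precise values. The simulated annealing method of Belloni, Liang, Narayanan and Rakhlin \cite{belloni} tolerates $\Delta\sim\eps/d$ for deterministic objectives, and uses $\tO(d^{4.5})$ values. This leads to the question we address:
\begin{center}
\emph{Can one method have the optimal dependence on $d$ in both criteria,\\ with no assumption on the geometry and with infinite variance?}
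\end{center}

\subsection{Contributions}

The answer is positive, up to logarithms, when a realization can be evaluated at adaptively chosen points. Let the oscillation of $f(\cdot,\xi)$ on $\cX$ have $\alpha$-th moment at most $M^\alpha$. On every convex body we find an $\eps$-solution with high probability with
\begin{align*}
\sim d\,(M/\eps)^{\frac{\alpha}{\alpha-1}}&\quad\text{function values},\\
\sim \eps^2/(Md)&\quad\text{admissible adversarial noise}.
\end{align*}

\begin{itemize}
\item \textbf{Approximately convex functions.} For a deterministic objective the bound is $\tO(dM^2/\eps^2)$. At fixed relative accuracy $\eps/M$, this replaces the exponent $4.5$ of \cite{belloni} by $1$, and the admissible noise decreases only by logarithmic factors.

\item \textbf{Lower bounds for both criteria.} On the cube, the number of values is optimal in $d$ and $\eps$ up to logarithms, already for $\Delta=0$. On every body, $\Omega(d)$ values are needed at relative accuracy $c/\log^2d$. On a suitable polytope, noise of order $\eps\log^4(d)/d$ forces superpolynomially many calls, even at constant relative accuracy.

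\item \textbf{A gradient estimate that is robust to the noise.} Recovering a gradient from few values requires short finite differences, and these amplify $\delta$. We make the amplified error cancel in expectation. This forbids discarding the rare measurements taken near a kink. We handle them with batches whose size is set by a certificate derived from convexity.
\end{itemize}

\paragraph{Scope.} We do not bound the arithmetic cost or minimize the number of successive iterations, and the logarithmic factors are large. Our oracle is stronger than the two-point oracle of \cite{kornilov}. On Euclidean Lipschitz problems their method tolerates more noise than ours.

\paragraph{Borrowed ideas.} The outer method is mirror descent with the entropic barrier \cite{bubeck}. Smoothing at two scales appears in \cite{duchi}. Compressed sensing was applied to sparse or compressible gradients in \cite{wang,zoro}, and sparse unbiased subgradient estimates are used for submodular minimization in \cite{axelrod}. Our decoder follows the Dantzig selector \cite{candes} and the low-$M^*$ estimate \cite{pajor}. We remove its bias by randomized multilevel Monte Carlo \cite{rhee}. No sparsity assumption is needed, because of a Gaussian comparison theorem of Bizeul and Klartag \cite{bk}.

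\subsection{Paper organization}

Section~\ref{sec:prelim} gives the assumptions and the gradient estimate. Section~\ref{sec:main} states the method and its guarantees, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:details} explains the ideas. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\tO$ and $\widetilde\Omega$ hide logarithms and constants depending on $\alpha$. The vectors $z,a,a_i$ are standard Gaussian in $\R^d$, and $B_2^d$ is the Euclidean unit ball. For a convex body $Q$ with $0$ in its interior, $\|x\|_Q=\inf\{s>0:x\in sQ\}$ and $h_Q(g)=\max_{x\in Q}\la g,x\ra$. We write $x^*$ for a minimizer of \eqref{eq:problem} and $f^*=f(x^*)$. An $\eps$-solution is a point $x\in\cX$ with $f(x)\le f^*+\eps$.

\begin{assumption}[Convexity and bounded $\alpha$-th moment]\label{as:f}
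Every $f(\cdot,\xi)$ is convex and continuous on $\cX$, and $f$ is finite. The oscillation $V(\xi)=\max_\cX f(\cdot,\xi)-\min_\cX f(\cdot,\xi)$ satisfies $\EE V^\alpha\le M^\alpha$ for known $\alpha\in(1,2]$ and $M>0$.
\end{assumption}

This covers realizations that are $G(\xi)$-Lipschitz in any norm, with $M=(\EE G(\xi)^\alpha)^{1/\alpha}\operatorname{diam}\cX$. For a deterministic objective we take $\alpha=2$.

\begin{assumption}[Oracle with adversarial noise]\label{as:oracle}
The method can draw independent samples $\xi$. While it holds a sample, it can request $f_\delta(x,\xi)=f(x,\xi)+\delta(x,\xi)$ at adaptively chosen points $x\in\cX$. Each value counts as one oracle call. The measurable function $\delta$ satisfies $|\delta|\le\Delta$. It is fixed before the run and is otherwise arbitrary.
\end{assumption}

\paragraph{Local norm.} A probability measure is isotropic if it has mean zero and identity covariance. For such a measure $\nu$, let $\Lambda(\theta)=\log\int e^{\la\theta,x\ra}d\nu(x)$, and let $\Lambda^*$ be its convex conjugate. The next lemma is a Bernstein inequality for log-concave measures. It is proved in Appendix~\ref{app:norm}.

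\begin{lemma}\label{lem:norm}
Let $\nu$ be isotropic and log-concave on $\R^d$ with compact support $Q$. There is a norm $\|\cdot\|_\circ$ such that
\begin{enumerate}
\item[(a)] $\max\{\|x\|_Q,\ \|x\|_2/\sqrt d\}\le\|x\|_\circ\le C\|x\|_2$ for all $x$;
\item[(b)] $\EE\|z\|_\circ\le C\log^2d$;
\item[(c)] $\Lambda(\theta)\le C\log^2(d)\,\|\theta\|_2^2$ whenever $\|\theta\|_\circ\le1$.
\end{enumerate}
\end{lemma}

We measure the complexity of a vector by
\[
H(v)=\min_{g}\big\{h_Q(g)+\sqrt d\,\|v-g\|_2\big\}.
\]
By (a), $\la v,x\ra\le H(v)\|x\|_\circ$. Writing $\|v-v'\|_2^2=\la v,v-v'\ra+\la v',v'-v\ra$, we get
\begin{equation}\label{eq:interp}
\|v-v'\|_2^2\le\big(H(v)+H(v')\big)\|v-v'\|_\circ .
\end{equation}

\paragraph{Parameters.} In the algorithms and in the proofs of Lemma~\ref{lem:grad} and Theorem~\ref{thm:main}, we divide all values, $\eps$ and $\Delta$ by $M$. Thus $M=1$ and $\eps\in(0,1]$. With a sufficiently large absolute constant $C_0$, set
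\begin{equation}\label{eq:params}
\lambda=\Big(\frac{16}{\eps}\Big)^{\frac1{\alpha-1}},\quad A=\lambda^{1-\frac\alpha2},\quad L=\lceil C_0\log(d\lambda)\rceil,\quad \tau=\frac{\eps}{L^3},\quad t=\frac{\tau}{L^5\sqrt d}.
\end{equation}
Here $\lambda$ is a truncation level, $\tau$ is the smoothing scale and $t$ is the finite-difference step.

\paragraph{Gradient estimation.} Let $Q$ and $\|\cdot\|_\circ$ be as in Lemma~\ref{lem:norm}. Algorithm~\ref{alg:grad} works with one realization $\varphi=\varphi(\cdot,\xi)$ on $Q$, observed as $\varphi_\delta=\varphi+\delta$. All its Gaussian vectors are drawn afresh.

\begin{algorithm}[ht]
\caption{\textsf{Robust-Gradient}$(Q,\|\cdot\|_\circ,\varphi_\delta)$}\label{alg:grad}
\begin{algorithmic}[1]
\STATE \emph{Screening.} Draw $a_1,\dots,a_L$. Return $0$ unless all points $x=\pm a_i/L^2$ lie in $Q$ and satisfy $\varphi_\delta(x)-\varphi_\delta(0)\le\lambda+1$.
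\STATE For $x\in Q$, let $\psi(x)$ be $\varphi_\delta(x)-\varphi_\delta(0)$ clipped to $[-2\lambda,2\lambda]$. Let $\psi=0$ outside $Q$.
\STATE Draw $y\sim\mathcal N(0,\tau^2\mathrm{Id})$ and define $\ell(a)=(\psi(y+ta)-\psi(y))/t$.
\STATE \emph{Certificate.} Draw $a_1,\dots,a_L$ and set $b=d^{-1/2}+\max_i\big(\ell(La_i)+\ell(-La_i)\big)_+$.
\STATE Put $r_j=2^{-j}A$. Let $J$ be the least $j\ge0$ with $r_j\le b/\sqrt d$.
\STATE Draw $I\in\{0,\dots,J\}$ with $\PP(I\ge j)=2^{-j}$ for $0\le j\le J$. Set $w_{-1}=0$.
\FOR{$j=0,\dots,I$}
\STATE Draw $a_1,\dots,a_L$. Set $s_j=b+\max_i|\ell(a_i)-\la w_{j-1},a_i\ra|$ and $n_j=\lceil L^6s_j^2/r_j^2\rceil$.
\STATE Draw $a_1,\dots,a_{n_j}$. Set $Y_j=w_{j-1}+\frac1{n_j}\sum_i\big(\ell(a_i)-\la w_{j-1},a_i\ra\big)a_i$.
\STATE If $j=J$, set $w_j=Y_j$. Otherwise let $w_j$ minimize $H(v)$ subject to $\|v-Y_j\|_\circ\le r_j$ and $\|v\|_2\le4\lambda/t$, with $w_j=0$ if no $v$ is feasible.
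\ENDFOR
\STATE Set $\widehat w=w_0+\sum_{j=1}^I2^j(w_j-w_{j-1})$.
\ENSURE $\widetilde g=\widehat w$ if $\|\widehat w\|_\circ\le L^5\lambda$, and $\widetilde g=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:grad}
Let $\varphi$ satisfy Assumptions~\ref{as:f} and~\ref{as:oracle} on $Q$ with $M=1$ and $\Delta\le\eps^2/(L^9d)$. Run on a fresh sample, Algorithm~\ref{alg:grad} makes at most $L^{15}$ oracle calls in expectation. Its output satisfies
\[
\|\widetilde g\|_\circ\le L^5\lambda,\qquad \EE\|\widetilde g\|_2^2\le L^{10}\lambda^{2-\alpha},
\]
and, for every $u\in Q$,
\begin{equation}\label{eq:bias}
\la\EE\widetilde g,u\ra\le\EE[\varphi(u)-\varphi(0)]+\frac\eps8+\frac{2\eps}{L^6d}\|u\|_2 .
\end{equation}
\end{lemma}

Both the expected cost and the second moment depend on $d$ only through logarithms. The proof is in Appendix~\ref{app:grad}.

\section{Main Results}\label{sec:main}

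\subsection{Convex case}

Let $\Phi(\theta)=\log\EE e^{\la\theta,X\ra}$, where $X$ is uniform on $\cX$. Let $\pi_\theta$ be the probability measure on $\cX$ with density proportional to $e^{\la\theta,x\ra}$. Algorithm~\ref{alg:md} calls the gradient estimate in coordinates that make the current measure isotropic.

\begin{algorithm}[ht]
\caption{\textsf{ZO-Entropic-MD}}\label{alg:md}
\begin{algorithmic}[1]
\STATE Set $\eta=1/(L^{12}\lambda)$, $K=\lceil dL/(\eta\eps)\rceil$ and $\theta_0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Let $x^k$ and $\Sigma_k$ be the mean and covariance of $\pi_{\theta_k}$.
\STATE Let $\nu_k$ be the image of $\pi_{\theta_k}$ under $x\mapsto\Sigma_k^{-1/2}(x-x^k)$, and let $Q_k$ be its support.
\STATE Draw $\xi_k$. Obtain $\widetilde g_k$ from Algorithm~\ref{alg:grad}, using $Q_k$, the norm of Lemma~\ref{lem:norm} for $\nu_k$, and $\varphi_\delta(v)=f_\delta(x^k+\Sigma_k^{1/2}v,\xi_k)$.
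\STATE Set $\theta_{k+1}=\theta_k-\eta\Sigma_k^{-1/2}\widetilde g_k$.
\ENDFOR
\ENSURE $\widehat x=\frac1K\sum_{k<K}x^k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of \textsf{ZO-Entropic-MD}]\label{thm:main}
Let $\cX\subset\R^d$ be any convex body, let Assumptions~\ref{as:f} and~\ref{as:oracle} hold, and let $0<\eps\le M$. Put
\[
L=\Big\lceil C_0\Big(\log d+\frac1{\alpha-1}\log\frac{16M}\eps\Big)\Big\rceil,\qquad N=L^{28}\,d\,\Big(\frac{16M}{\eps}\Big)^{\frac{\alpha}{\alpha-1}},
\]
and suppose that
\[
\Delta\le\frac{\eps^2}{L^9Md}.
\]
Then Algorithm~\ref{alg:md} satisfies $\EE f(\widehat x)-f^*\le\eps/2$ and makes at most $N$ oracle calls in expectation. For any $\beta\in(0,1)$, independent repetitions followed by a selection step give a $4\eps$-solution with probability at least $1-\beta$, using at most $CN\log^2(2/\beta)$ calls on every run.
\end{theorem}

\subsection{Strongly convex case}

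Restarts give a faster rate under quadratic growth, which follows from strong convexity. The norm is arbitrary.

\begin{theorem}[Convergence with restarts]\label{thm:sc}
Let Assumption~\ref{as:oracle} hold. Suppose that every $f(\cdot,\xi)$ is convex and $G(\xi)$-Lipschitz on $\cX$ in a known norm $\|\cdot\|$, with $\EE G(\xi)^\alpha\le G^\alpha$ and $\alpha\in(1,2]$. Suppose also that $f$ is finite and $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ on $\cX$, where $G,\alpha$ and $\mu>0$ are known. For $0<\eps\le G^2/\mu$, an $\eps$-solution can be found with probability at least $1-\beta$ using
\[
\tO\bigg(d\Big(\frac{G^2}{\mu\eps}\Big)^{\frac{\alpha}{2(\alpha-1)}}\bigg)\ \text{ calls, with admissible noise }\ \widetilde\Omega\Big(\frac{\mu^{1/2}\eps^{3/2}}{Gd}\Big).
\]
\end{theorem}

\section{Limits on Adversarial Noise and Oracle Complexity}\label{sec:lower}

The results of this section hold for all randomized methods in the model of Assumption~\ref{as:oracle}.

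\subsection{Level of noise}

For Euclidean Lipschitz problems, the noise threshold of Risteski and Li \cite{risteski} is $\max\{\eps^2/\sqrt d,\eps/d\}$ up to logarithms. It has order $d^{-1/2}$ at constant accuracy. On general bodies the threshold $\eps/d$ applies already at constant relative accuracy.

\begin{theorem}\label{thm:noise}
Let $d$ and $N$ be positive integers with $28\log^2(4dN)<d$. There is a polytope $\cX\subset\R^d$ with the following property. If $0<\eps\le M/6$ and
\[
\Delta\ge\frac{28\,\eps\log^2(4dN)}{d},
\]
then every method making at most $N$ calls fails to return an $\eps$-solution with probability at least $1/2$ on some deterministic instance satisfying Assumptions~\ref{as:f} and~\ref{as:oracle}.
\end{theorem}

Take $N=\lceil d^{\log d}\rceil$ and $d$ large. Then noise of order $\eps\log^4(d)/d$ excludes polynomial oracle complexity. Hence the dependence on $d$ of the noise level in Theorem~\ref{thm:main} is optimal up to logarithms, even among methods allowed polynomially many calls.

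\subsection{Number of oracle calls}

\begin{theorem}\label{thm:calls}
Let $\Delta=0$. Consider a method that returns an $\eps$-solution with probability at least $2/3$ on every instance satisfying Assumption~\ref{as:f}, and makes at most $N$ calls.
\begin{enumerate}
\item[(a)] If $\cX=[-1,1]^d$ and $\eps\le M/5$, then $N\ge\frac d8\big(\frac{M}{5\eps}\big)^{\alpha/(\alpha-1)}$.
\item[(b)] If $\cX$ is any convex body, $d\ge C$ and $\eps\le cM/\log^2d$, then $N\ge cd$. Deterministic instances suffice for this bound.
\end{enumerate}
\end{theorem}

Part (a) is a sampling argument of the kind used in \cite{ny}. For deterministic objectives on the ball and $d^{-1/2}\le\eps/M\le c$, our bound $\tO(dM^2/\eps^2)$ also matches the lower bound of \cite{zhang} up to logarithms.

\section{Details of the proof}\label{sec:details}

This section is informal. We ignore logarithms and treat $\eps$ and $M$ as constants.

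\paragraph{Few values per gradient.} In isotropic coordinates, a subgradient $g$ taken near the origin satisfies $h_Q(g)\lesssim1$. The set of such vectors has Gaussian width $\EE\|z\|_Q\lesssim1$ by \cite{bk}. So $n$ linear measurements determine $g$ with squared error $1/n$. If the $n$-measurement correction is computed with probability $1/n$ and weighted by $n$, its expected cost and its second moment are both constant. Such corrections can be long in the Euclidean norm. They are bounded in $\|\cdot\|_\circ$, and by Lemma~\ref{lem:norm} this is enough for mirror descent.

\paragraph{The obstacle created by noise.} The finest level needs measurements that are linear up to an error $d^{-1/2}$. A finite difference with step $t$ has average nonlinearity $t$ and adversarial error $\Delta/t$. With $\Delta=1/d$, this forces $t=d^{-1/2}$. The adversary can then shift the recovered gradient by a vector of length $d^{-1/2}$. The solution can lie at distance $d$ in isotropic coordinates, as a vertex of a simplex does. The shift may therefore cost $\sqrt d$ in the objective.

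\paragraph{Cancellation.} The shift at a base point $y$ is the gradient at $y$ of a smoothed version of the fixed function $\delta$. Averaging over $y$ at the much larger scale $\tau$ reduces it to $\Delta/\tau\approx1/d$, which is affordable. For this to work, the estimate must be unbiased for the smoothed \emph{corrupted} function at essentially every $y$. Discarding base points near a kink would break the cancellation, because the adversary could put the jumps of $\delta$ there and a steady slope elsewhere.

\paragraph{Adaptive batching.} We keep all base points and spend more calls at the difficult ones. The nonlinear remainder is convex in the direction $a$. Thus a few second differences at a slightly larger step give a bound $b$ on it that holds for almost all directions. The variable $\sqrt d\,b$ has bounded mean, although its variance can be large. Our batch sizes make its contributions to the cost and to the second moment linear, so its mean is enough. Samples $\xi$ with very large values are screened out before $y$ is drawn, which preserves the cancellation.

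\section{Conclusion and future directions}

With reusable samples and a fixed error function, nearly linear oracle complexity and noise of order nearly $1/d$ are attainable together at fixed relative accuracy. This holds on every convex body and without finite variance. Neither exponent of $d$ can be improved in the worst case.

Three questions remain. The first is whether the same number of calls suffices at noise $\eps/d$, closing the factor $M/\eps$ between Theorems~\ref{thm:main} and~\ref{thm:noise}. The second is whether the method can run in polynomial time, since our local norm is built from exponentially large nets. The third is how far the number of successive iterations can be reduced while both guarantees are kept.

\appendix

\section{The local norm}\label{app:norm}

Write $\kappa=\log d$. We use three known facts.
\begin{enumerate}
\item[(F1)] Let $X$ be isotropic and log-concave in $\R^d$, and let $F:\R^d\to[0,\infty)$ be convex and positively homogeneous. Then $(C\kappa)^{-1}\EE F(z)\le\EE F(X)\le C\kappa\,\EE F(z)$. See \cite[Corollary 1.6]{bk}; the upper bound originates in \cite{el}.
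\item[(F2)] A log-concave density on $\R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$. This is the slicing theorem \cite{kl}.
\item[(F3)] The support of an isotropic log-concave measure contains $\frac13B_2^d$, and $\Lambda(\theta)\le C\|\theta\|_2^2$ for $\|\theta\|_2\le c$. Indeed, each one-dimensional marginal has density at most $1$, mass at least $1/e$ on each side of $0$, and exponential tails \cite{lv}.
\end{enumerate}
Testing the supremum defining $\Lambda^*(x)$ with $\theta$ parallel to $x$, we obtain from (F3)
\begin{equation}\label{eq:length}
\|x\|_2\le C\big(\sqrt{\Lambda^*(x)}+\Lambda^*(x)\big).
\end{equation}

Fix $\nu$ and $Q$ as in Lemma~\ref{lem:norm}. We recall that $\Lambda^*(m)$ is finite exactly for $m$ in the interior of $Q$. For such $m$, the divergence $\KL(\cdot\|\nu)$ has a unique minimizer among measures with mean $m$. It is an exponential tilt of $\nu$, and the minimum equals $\Lambda^*(m)$.

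We first bound the covering numbers of the convex sets $\cB_s=\{\Lambda^*\le s\}$. Estimates of this kind for centroid bodies are studied in \cite{mmp}, and sharper ones appear in \cite[Theorem 7.1]{harge}. We derive the form we need directly from (F1) and (F2).

\begin{lemma}\label{lem:eig}
There is an absolute constant $C_1$ such that every log-concave probability density $\pi$ with covariance eigenvalues $\sigma_i$ satisfies $\sum_i\log_+(\sigma_i/C_1)\le2\KL(\pi\|\nu)$.
\end{lemma}

\begin{proof}
Let $q$ and $p$ be the marginal densities of $\pi$ and $\nu$ on the span of the eigenvectors with $\sigma_i>C_1$. Let $k$ be its dimension; we may assume $k\ge1$. Write $\mathrm{Ent}$ for differential entropy. Jensen's inequality $\int q\log(\sqrt p/q)\le\log\int\sqrt p$ gives
\[
\KL(\pi\|\nu)\ge\KL(q\|p)\ge\mathrm{Ent}(q)-2\log\int\sqrt p .
\]
Log-concavity gives $\sqrt{p(x)p(x')}\le p((x+x')/2)$, so $\int\sqrt p\le2^k(\sup p)^{-1/2}$. Since $p$ is isotropic, $\sup p\ge e^{-\mathrm{Ent}(p)}\ge(2\pi e)^{-k/2}$. By (F2), $\mathrm{Ent}(q)\ge\frac12\sum_{\sigma_i>C_1}\log\sigma_i-Ck$. Hence $\KL(\pi\|\nu)\ge\frac12\sum_{\sigma_i>C_1}\log\sigma_i-Ck$ with $C$ independent of $C_1$. Take $C_1=e^{2C}$.
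\end{proof}

\begin{lemma}\label{lem:flat}
For every $m$ in the interior of $Q$ there is a log-concave measure $\pi$ with mean $m$, covariance at most $2C_1\mathrm{Id}$, and $\KL(\pi\|\nu)\le3\Lambda^*(m)$.
\end{lemma}

\begin{proof}
Let $\chi$ vanish on $(-\infty,C_1]$ and have derivative $\chi'(\sigma)=\min\{1,\sigma/C_1-1\}/\sigma$ for $\sigma\ge C_1$. It is continuously differentiable, and $0\le\chi(\sigma)\le\log_+(\sigma/C_1)$ for $\sigma>0$. Minimize
\[
\KL(\pi\|\nu)+\tr\chi(\Sigma_\pi),\qquad \Sigma_\pi=\int(x-m)(x-m)^\top d\pi,
\]
over probability measures on $Q$ with mean $m$. A minimizer $\pi$ exists by weak compactness and lower semicontinuity. Lemma~\ref{lem:eig}, applied to the exponential tilt with mean $m$, shows that the minimum is at most $3\Lambda^*(m)$.

Put $\Gamma=\chi'(\Sigma_\pi)\succeq0$. Move from $\pi$ towards any competitor $\pi'$. Convexity of $\KL$ and differentiability of the trace term give
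\[
\KL(\pi'\|\nu)+\tr(\Gamma\Sigma_{\pi'})\ge\KL(\pi\|\nu)+\tr(\Gamma\Sigma_\pi).
\]
So, among measures with mean $m$, $\pi$ minimizes the divergence from the probability measure proportional to $e^{-(x-m)^\top\Gamma(x-m)}\nu(dx)$. It is therefore an exponential tilt of that measure, and is log-concave.

Let $v$ be a unit eigenvector of $\Sigma_\pi$ with eigenvalue $\sigma$. Then $\Gamma\succeq\chi'(\sigma)vv^\top$. By Pr\'ekopa's theorem, the marginal of $\pi$ along $v$ is $2\chi'(\sigma)$-strongly log-concave. Its variance is $\sigma$, so $2\sigma\chi'(\sigma)\le1$. Since $\sigma\chi'(\sigma)=1$ for $\sigma\ge2C_1$, we conclude that $\sigma<2C_1$.
\end{proof}

\begin{lemma}\label{lem:cover}
For $s\ge1$, the set $\cB_s$ is covered by at most $e^{8s}$ Euclidean balls of radius $C_2\kappa\sqrt s$ with centers in $\cB_s$. Here $C_2\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $r=C_2\kappa\sqrt s$ and $n=\lceil e^{8s}\rceil$. It suffices to rule out points $m_1,\dots,m_n\in\cB_s$ at pairwise distances greater than $r$. Given such points, define the seminorm
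\[
F(x)=\max_{i\ne j}\frac{|\la x,m_i-m_j\ra|}{\|m_i-m_j\|_2}.
\]
Choose $i$ uniformly, and draw $X$ from the measure of Lemma~\ref{lem:flat} with mean $m_i$. The mutual information between $i$ and $X$ is at most $3s$. By (F1), the covariance bound and the usual bound on a Gaussian maximum,
\[
\EE F(X-m_i)\le C\kappa\sqrt{\log n}\le r/4
\]
when $C_2$ is large. Also $F(m_i-m_j)>r$ for $j\ne i$. So the center nearest to $X$ in $F$ identifies $i$ with probability at least $1/2$. Fano's inequality now gives $4s\le\frac12\log n\le3s+\log2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $n=\lceil\log_2d\rceil$. For $1\le i\le n$, let $T_i$ be the set of centers from Lemma~\ref{lem:cover} with $s=2^i$. By \eqref{eq:length}, after enlarging $C_2$ we may take $T_0=\{0\}$ for $s=1$. Define
\[
D(\theta)=\max_{0\le i\le n}\max_{m\in T_i}2^{-i}|\la\theta,m\ra|,\qquad
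\|\theta\|_\circ=4D(\theta)+\frac{4C_2\kappa}{\sqrt d}\|\theta\|_2+\|\theta\|_Q+\|-\theta\|_Q .
\]
Part (a) follows from (F3) and \eqref{eq:length}.

For (b), let $m\in T_i$ with $i\ge1$. Convexity and $\Lambda^*(0)=0$ give $m/2\in\cB_{2^{i-1}}$. Hence some $m'\in T_{i-1}$ satisfies $\|2^{-i}m-2^{-(i-1)}m'\|_2\le2C_2\kappa2^{-i/2}$. Following these links down to $T_0$,
\[
\EE D(z)\le\sum_{i=1}^n2C_2\kappa\,2^{-i/2}\sqrt{2\log(2|T_i|)}\le C\kappa^2 .
\]
Moreover, $\EE\|z\|_Q\le C\kappa$ by (F1), because $\|x\|_Q\le1$ on the support of $\nu$.

For (c), let $\|\theta\|_\circ\le1$. Every $x\in\cB_{2^i}$ with $i\le n$ satisfies
\begin{equation}\label{eq:net}
\la\theta,x\ra\le2^iD(\theta)+C_2\kappa2^{i/2}\|\theta\|_2 .
\end{equation}
We claim that $\la\theta,x\ra\le s/2+C\kappa\sqrt s\,\|\theta\|_2$ whenever $s=\Lambda^*(x)$ is finite. For $s\le1$ this follows from \eqref{eq:length}. For $1<s\le2^n$, use \eqref{eq:net} with $s\le2^i<2s$. For $s>2^n$, apply \eqref{eq:net} to $2^nx/s\in\cB_{2^n}$, which gives
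\[
\la\theta,x\ra\le s\big(D(\theta)+C_2\kappa\|\theta\|_2/\sqrt d\big)\le s/4.
\]
The claim yields $\Lambda(\theta)=\sup_x\{\la\theta,x\ra-\Lambda^*(x)\}\le\sup_{s\ge0}\{C\kappa\sqrt s\|\theta\|_2-s/2\}$, and (c) follows.
\end{proof}

All choices in the algorithms can be made measurable. Build each net greedily from a fixed enumeration of the rational points of $\{\Lambda^*<s\}$, and choose minimizers of least Euclidean norm.

\section{Gradient estimation under adversarial noise}\label{app:grad}

This appendix proves Lemma~\ref{lem:grad}.

\paragraph{Conventions.} The constants $c,C$ do not depend on $C_0$, which is chosen last. A quantity is \emph{moderate} if it is at most $(d\lambda L)^C$, and \emph{negligible} if it is at most $e^{-cL}$. For large $C_0$, a moderate quantity times a negligible one is negligible; we use this rule a fixed number of times. We write ``w.o.p.'' for ``except with negligible probability''.

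The numbers $1/\eps$, $1/\tau$ and $1/t$ are moderate. We always have $|\ell|\le4\lambda/t$ and $b\ge d^{-1/2}$. Hence $J\le L$ and $r_j\ge1/(2d)$ for $j\le J$. Also $\|w_{j-1}\|_2\le4\lambda/t$ for $j\le J$. It follows that $b$, $s_j$, $n_j$, $\|Y_j\|_2$ and $\|\widehat w\|_2$ have moderate fourth moments, uniformly in $\xi$. By the Cauchy--Schwarz inequality, an event of negligible probability contributes negligibly to their first and second moments.

We need three Gaussian facts. First, Lemma~\ref{lem:norm}(a,b) and concentration give
\begin{equation}\label{eq:gauss}
(\EE\|z\|_\circ^L)^{1/L}\le L^2/2 .
\end{equation}
Second, every square-integrable function $F$ satisfies
\begin{equation}\label{eq:bessel}
\|\EE[F(z)z]\|_2\le(\EE F(z)^2)^{1/2}.
\end{equation}
Third, if $U$ is closed, convex and symmetric, and $\PP(z\in U)\ge1/2$, then
\begin{equation}\label{eq:dilate}
\tfrac12B_2^d\subset U,\qquad \PP\big(z\notin\tfrac L4U\big)\le e^{-L/2}.
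\end{equation}
The inclusion holds because a slab of half-width $1/2$ has Gaussian measure below $1/2$. The tail bound follows from Gaussian isoperimetry, since $U+\sqrt LB_2^d\subset(1+2\sqrt L)U\subset\frac L4U$.

\paragraph{Step 1: screening.} For a given sample, define the closed symmetric convex set
\[
E=\{x\in Q\cap(-Q):\ \max\{\varphi(x),\varphi(-x)\}\le\varphi(0)+\lambda+2\}.
\]
Call $\xi$ \emph{tame} if $\PP(z/L^2\in E)\ge1/2$. Screening passes only if all its points lie in $E$. So a sample that is not tame passes with probability at most $2^{-L}$, and everything after the screening contributes negligibly for such samples. If $V\le\lambda$, then $E=Q\cap(-Q)$ contains the unit ball of $\|\cdot\|_\circ$. By \eqref{eq:gauss}, such a sample is tame and passes w.o.p.

In Steps 2--4 we fix a tame sample that has passed. The remaining randomness is independent of the screening.

\paragraph{Step 2: a convex extension.} Put $V_\lambda=\min\{V,\lambda+2\}$. Convexity and symmetry give $|\varphi-\varphi(0)|\le V_\lambda$ on $E$. By \eqref{eq:dilate} with $U=L^2E$,
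\[
\|x\|_E\le2L^2\|x\|_2\ \text{ for all }x,\qquad \|z\|_E\le L^3/4\ \text{ w.o.p.}
\]
Let $g$ be a subgradient of $\varphi$ at a point $x\in E/2$. Since $2x\in Q$, we have $h_Q(g)\le V+\la g,x\ra\le V+h_Q(g)/2$. Since $x+E/2\subset E$, we have $h_E(g)/2\le2V_\lambda$. Thus
\begin{equation}\label{eq:slopes}
h_Q(g)\le2V,\qquad h_E(g)\le4V_\lambda,\qquad\|g\|_2\le8L^2V_\lambda .
\end{equation}
Let $\tphi$ be the supremum of all supporting affine functions of $\varphi$ at points of $E/2$. It is convex on $\R^d$, equals $\varphi$ on $E/2$, and is at most $\varphi$ on $Q$. All its subgradients satisfy \eqref{eq:slopes}, as these conditions define a closed convex set.

Clipping is inactive on $E$. Hence
\begin{equation}\label{eq:agree}
\psi=\tphi+\delta-\varphi_\delta(0)\quad\text{on }E/2 .
\end{equation}
Each of the points $y$, $y+ta$ and $y\pm Lta$ is a centered Gaussian with standard deviation at most $2\tau\le2L^{-3}$ per coordinate. Each therefore lies in $E/2$ w.o.p.

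\paragraph{Step 3: the certificate.} Let $g=\nabla\tphi(y)$, which exists almost surely, and define
\[
\rho(a)=\frac{\tphi(y+ta)-\tphi(y)}t-\la g,a\ra,\qquad\bar\rho(a)=\rho(a)+\rho(-a).
\]
Both functions are convex and nonnegative. Our parameters satisfy $6\Delta/t\le d^{-1/2}$.

Given $y$, let $m$ be a median of $\bar\rho(La)$. With probability at least $1-2^{-L}$, one of the $L$ directions defining $b$ has $\bar\rho(La_i)\ge m$. By \eqref{eq:agree}, w.o.p.
\[
b\ge d^{-1/2}+m-4\Delta/t\ge m+2\Delta/t .
\]
Apply \eqref{eq:dilate} to $U=\{a:\bar\rho(La)\le m\}$. It shows that a fresh $a$ lies in $LU$ w.o.p., and then $0\le\rho(a)\le m$. By Markov's inequality, $\PP_a(y+ta\notin E/2)$ is negligible w.o.p.\ over $y$. We conclude that w.o.p.\ the pair $(y,b)$ satisfies
\begin{equation}\label{eq:cert}
\PP_a\big(|\ell(a)-\la g,a\ra|>b\big)\ \text{ is negligible}.
\end{equation}

Next we bound $b$ from above. By \eqref{eq:agree}, $b\le2d^{-1/2}+\max_i\bar\rho(La_i)$ w.o.p. By \eqref{eq:slopes}, $\bar\rho(La)\le8LV_\lambda\|a\|_E$. Hence w.o.p.
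\begin{equation}\label{eq:bmax}
b\le2+2L^4V_\lambda .
\end{equation}
The mean of $b$ is much smaller. Averaging over $y$ and $a$, and using \eqref{eq:slopes} and \eqref{eq:gauss},
\[
\EE\bar\rho(La)=\frac2t\,\EE\Big[\tphi\big(\sqrt{\tau^2+L^2t^2}\,z\big)-\tphi(\tau z)\Big]
\le\frac2t\cdot\frac{L^2t^2}{2\tau}\cdot2V\,\EE\|z\|_Q\le\frac{V}{L\sqrt d}.
\]
Bounding the maximum of $L$ terms by their sum gives
\begin{equation}\label{eq:bmean}
\sqrt d\;\EE[b\mid\xi]\le3+V .
\end{equation}

\paragraph{Step 4: accuracy of the levels.} Define
\[
w=\EE_a[\ell(a)a],\qquad S=2V+2\sqrt d\,b .
\]
Fix $(y,b)$ satisfying \eqref{eq:cert} and \eqref{eq:bmax}. By \eqref{eq:bessel}, $\|w\|_2\le4\lambda/t$ and $\|w-g\|_2\le2b$. Therefore
\begin{equation}\label{eq:w}
H(w)\le S,\qquad\|w\|_2\le CL^4(1+V_\lambda).
\end{equation}
For the analysis, run the loop through all $j\le J$, independently of $I$. We claim that w.o.p., for all $0\le j\le J$,
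\begin{equation}\label{eq:levels}
\|w_j-w\|_\circ\le2r_j,\qquad\|w_j-w\|_2^2\le4Sr_j .
\end{equation}

Condition on $w_{j-1}$. Put $e(a)=\ell(a)-\la w_{j-1},a\ra$ and $\sigma=\|g-w_{j-1}\|_2$. The largest absolute value of $L$ independent standard normal variables lies in $[1/2,\sqrt L]$ w.o.p. So \eqref{eq:cert} gives, w.o.p.,
\begin{equation}\label{eq:sj}
\max\{b,\sigma/2\}\le s_j\le\sqrt L\,\sigma+2b .
\end{equation}
Condition on such an $s_j$. Then $n_j$ is moderate, and a fresh $a$ satisfies $|e(a)|\le\sqrt L\sigma+b\le3\sqrt Ls_j$ w.o.p. Let $\bar e$ be $e$ clipped at the level $3\sqrt Ls_j$. The two functions agree on the whole batch w.o.p. Moreover, $\EE[\bar e(a)a]$ differs negligibly from $\EE[e(a)a]=w-w_{j-1}$. Symmetrization, the contraction principle for random signs and \eqref{eq:gauss} give
\[
\bigg(\EE\Big\|\frac1{n_j}\sum_i\bar e(a_i)a_i-\EE[\bar e(a)a]\Big\|_\circ^L\bigg)^{1/L}
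\le\frac{6\sqrt L\,s_j}{\sqrt{n_j}}\,(\EE\|z\|_\circ^L)^{1/L}\le\frac{3r_j}{\sqrt L}.
\]
By Markov's inequality, $\|Y_j-w\|_\circ\le r_j$ w.o.p.

If $j<J$, then $w$ is feasible for the problem defining $w_j$. Thus $H(w_j)\le S$ and $\|w_j-w\|_\circ\le2r_j$, and \eqref{eq:interp} gives \eqref{eq:levels}. If $j=J$, then $w_J=Y_J$, and Lemma~\ref{lem:norm}(a) gives $\|w_J-w\|_2^2\le dr_J^2\le\sqrt d\,b\,r_J\le Sr_J$. A union bound over $j$ proves the claim.

\paragraph{Step 5: cost and moments.} We have $\EE V\le1$ and $\EE V_\lambda^2\le(\lambda+2)^{2-\alpha}\le2A^2$, with $1\le A\le\lambda$. By \eqref{eq:bmean}, $\EE[S\,\mathbf 1\{\xi\text{ is tame and passes}\}]\le C$. By our conventions, it is enough to work on the event that \eqref{eq:bmax} and \eqref{eq:w}--\eqref{eq:sj} hold.

At level $0$, inequalities \eqref{eq:slopes}, \eqref{eq:bmax} and \eqref{eq:sj} give $n_0\le1+CL^{14}(1+V_\lambda)^2/A^2$. For $1\le j\le J$, minimality of $J$ gives $r_j>b/(2\sqrt d)$, and so $b^2\le Sr_j$. Together with \eqref{eq:levels} and $\|w-g\|_2\le2b$, this yields $s_j^2\le CLSr_j$. Hence
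\[
2^{-j}n_j\le1+CL^7S/A .
\]
Level $j$ uses at most $L+n_j$ calls and is executed with probability $2^{-j}$. The work before the loop uses at most $4L+2$ calls. The expected total is at most $CL^{14}\le L^{15}$.

By \eqref{eq:w}, \eqref{eq:levels} and Lemma~\ref{lem:norm}(a),
\[
\|\widehat w\|_\circ\le\|w\|_\circ+2A+6AJ\le L^5\lambda .
\]
So $\widetilde g=\widehat w$ w.o.p. Also $\|w_j-w_{j-1}\|_2^2\le24Sr_j$ for $j\ge1$. Averaging over $I$,
\[
\EE_I\|\widehat w\|_2^2\le(J+2)\Big(\|w\|_2^2+4SA+\sum_{j=1}^J2^j\cdot24Sr_j\Big)\le CL^9(1+V_\lambda)^2+CL^2SA .
\]
Since $\|\widetilde g\|_2\le\|\widehat w\|_2$, we obtain $\EE\|\widetilde g\|_2^2\le L^{10}A^2=L^{10}\lambda^{2-\alpha}$.

\paragraph{Step 6: bias.} Again fix a tame sample that has passed. Averaging over $I$ telescopes $\widehat w$ to $w_J=Y_J$. The batch defining $Y_J$ is drawn after $w_{J-1}$ and $n_J$ are known. Hence $\EE[\widehat w\mid y,b]=w$ exactly, for \emph{every} pair $(y,b)$.

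Put $\bar\tau=\sqrt{\tau^2+t^2}$. Since $\EE[a\mid y+ta]=t(y+ta)/\bar\tau^2$,
\[
\EE\widehat w=\frac1t\EE[\psi(y+ta)a]=\frac1{\bar\tau}\EE[\psi(\bar\tau z)z].
\]
On the other hand, Gaussian integration by parts gives $\bar g:=\EE\nabla\tphi(\bar\tau z)=\EE[\tphi(\bar\tau z)z]/\bar\tau$. The function $\psi-\tphi+\varphi_\delta(0)$ is bounded by $\Delta$ on $E/2$, by \eqref{eq:agree}. Elsewhere it is bounded by a moderate multiple of $1+\|x\|_2$. Thus \eqref{eq:bessel} and Step 5 give
\begin{equation}\label{eq:cancel}
\|\EE\widetilde g-\bar g\|_2\le\frac\Delta\tau+\text{negligible}\le\frac{\eps}{L^6d}+\text{negligible}.
\end{equation}
For $u\in Q$, convexity, Jensen's inequality and \eqref{eq:slopes} give
\begin{align*}
\la\bar g,u\ra&\le\EE[\tphi(u+\bar\tau z)-\tphi(\bar\tau z)]
\le\tphi(u)-\tphi(0)+2V\bar\tau\,\EE\|z\|_Q\\
&\le\varphi(u)-\varphi(0)+2V\eps/L .
\end{align*}

It remains to average over $\xi$. Let $p(\xi)$ be the probability of passing the screening if $\xi$ is tame, and $0$ otherwise. Replacing $\EE[p(\xi)(\varphi(u)-\varphi(0))]$ by $\EE[\varphi(u)-\varphi(0)]$ costs at most
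\[
\EE[(1-p)V]\le\EE[V\mathbf 1\{V>\lambda\}]+\text{negligible}\le\lambda^{1-\alpha}+\text{negligible},
\]
by Step 1. Since $\lambda^{1-\alpha}=\eps/16$, combining this with \eqref{eq:cancel} proves \eqref{eq:bias}. \qed

\section{Missing proofs for \textsf{ZO-Entropic-MD}}

\subsection{Convex functions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize $M=1$. Put $\gamma=\eps/16$ and $u=(1-\gamma)x^*+\gamma x^0$, where $x^0$ is the barycenter of $\cX$. The oscillation of $f$ is at most $\EE V\le1$, so $f(u)\le f^*+\eps/16$. The set $(1-\gamma)x^*+\gamma\cX\subset\cX$ has barycenter $u$ and relative volume $\gamma^d$. Jensen's inequality on this set gives $\Phi(\theta)\ge\la\theta,u\ra-d\log(1/\gamma)$ for all $\theta$. Hence $\Phi^*(u)\le dL/16$.

Consider the potential
\[
R_k=\Phi(\theta_k)-\la\theta_k,u\ra+\Phi^*(u)\ge0 .
\]
Then $R_0\le dL/16\le K\eta\eps/16$. The log-Laplace transform of $\nu_k$ is
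\[
\Lambda_k(v)=\Phi(\theta_k+\Sigma_k^{-1/2}v)-\Phi(\theta_k)-\la\Sigma_k^{-1/2}v,x^k\ra .
\]
With $u_k=\Sigma_k^{-1/2}(u-x^k)\in Q_k$, direct substitution gives
\[
R_k=\Lambda_k^*(u_k),\qquad R_{k+1}=R_k+\eta\la\widetilde g_k,u_k\ra+\Lambda_k(-\e\eta\widetilde g_k).
\]
In particular, $\|u_k\|_2\le C(1+R_k)$ by \eqref{eq:length}.

Let $\EE_k$ denote expectation given the past before iteration $k$. We have $\eta\|\widetilde g_k\|_\circ\le1$. So Lemma~\ref{lem:norm}(c) and Lemma~\ref{lem:grad} give
\[
\EE_k\Lambda_k(-\eta\widetilde g_k)\le L^{12}\eta^2\lambda^{2-\alpha}=\eta\eps/16 .
\]
By \eqref{eq:bias},
\[
\EE_k\la\widetilde g_k,u_k\ra\le f(u)-f(x^k)+\frac\eps8+\frac{\eps}{L^5d}(1+R_k).
\]
With $\zeta=\eta\eps/(L^5d)$, we obtain
\begin{equation}\label{eq:rec}
\EE_kR_{k+1}\le(1+\zeta)R_k-\eta\big(f(x^k)-f^*\big)+\tfrac5{16}\eta\eps .
\end{equation}
Here $\zeta K\le2L^{-4}$. Dropping the nonpositive term in \eqref{eq:rec} shows that $\EE R_k\le K\eta\eps$ for all $k\le K$. Now sum \eqref{eq:rec} and use $R_K\ge0$:
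\[
\frac1K\sum_{k<K}\big(\EE f(x^k)-f^*\big)\le\frac\eps{16}+\frac{5\eps}{16}+\zeta K\eps\le\frac\eps2 .
\]
Convexity gives the bound for $\widehat x$. The expected number of calls is at most $L^{15}K\le2L^{28}d\lambda/\eps\le N$.

For the high-probability statement, make $n=\lceil4\log(2/\beta)\rceil$ independent runs. Stop a run and return $x^0$ if it is about to exceed $4N$ calls. By Markov's inequality, each run returns an $\eps$-solution with probability at least $1-\frac12-\frac14=\frac14$. So some run does, except with probability $\beta/2$.

For each candidate $x$, estimate $f(x)-f(x^0)$ by a median of $\lceil8\log(2n/\beta)\rceil$ independent batch means. Each batch averages $f_\delta(x,\xi)-f_\delta(x^0,\xi)$ over $B=\lceil(16/\eps)^{\alpha/(\alpha-1)}\rceil$ samples. Without $\delta$, each centered difference has $\alpha$-th absolute moment at most $2^\alpha$. The von Bahr--Esseen inequality \cite{vbe} states that $\EE|\sum_iX_i|^\alpha\le2\sum_i\EE|X_i|^\alpha$ for independent centered variables. It bounds the $\alpha$-th moment of the error of a batch mean by $2^{1+\alpha}B^{1-\alpha}\le\eps^\alpha/4$.

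Each observed batch mean is therefore within $\eps+2\Delta$ of the truth with probability at least $3/4$. By Hoeffding's inequality, all $n$ medians are this accurate except with probability $\beta/2$. The candidate with the smallest median has error at most $3\eps+4\Delta\le4\eps$. The total cost is at most $CN\log^2(2/\beta)$.
\end{proof}

\subsection{Strongly convex functions}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
The function $f$ is $G$-Lipschitz. By quadratic growth, every point of $\cX$ is within $D_0=2G/\mu$ of $x^*$. Start from any $y^0\in\cX$, and put $D_s=2^{-s}D_0$. At stage $s$, apply the high-probability form of Theorem~\ref{thm:main} to the convex body $\cX\cap\{x:\|x-y^s\|\le D_s\}$. Use $M_s=2GD_s$ and ask for an $\eps_s$-solution $y^{s+1}$, where $\eps_s=\mu D_s^2/8$.

If this body contains $x^*$ and the stage succeeds, quadratic growth gives $\|y^{s+1}-x^*\|\le D_{s+1}$. Stop after the first stage with $\eps_s\le\eps$, and divide $\beta$ equally among the logarithmically many stages. Every stage has $\eps_s\ge\eps/4$, and
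\[
\frac{M_s}{\eps_s}=\sqrt{\frac{32G^2}{\mu\eps_s}},\qquad\frac{\eps_s^2}{M_s}=\frac{\mu^{1/2}\eps_s^{3/2}}{\sqrt{32}\,G}.
\]
Substituting these into Theorem~\ref{thm:main} proves both bounds.
\end{proof}

\section{Missing proofs for the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $n=4dN$ and $\omega=\sqrt{6\log(n)/d}$. Two independent uniform unit vectors satisfy $\PP(|\la v,v'\ra|>\omega)\le2e^{-d\omega^2/2}=2n^{-3}$. So there are unit vectors $v_1,\dots,v_n$ with $|\la v_i,v_j\ra|\le\omega$ for $i\ne j$, whose convex hull $\cX$ has nonempty interior.

For a probability vector $p\in\R^n$, let $\Psi(p)=\sum_jp_j\log(np_j)\in[0,\log n]$. Put $s=2\log n$, and for $x\in\cX$ define
\[
F_0(x)=\min\Big\{\Psi(p):\sum_jp_jv_j=x\Big\},\qquad F_i(x)=\min\Big\{\Psi(p)-sp_i:\sum_jp_jv_j=x\Big\}.
\]
These functions are convex and lower semicontinuous on a polytope, hence continuous. Each $F_i$ has oscillation at most $3\log n$. Moreover, $F_0\ge0$ and $F_i(v_i)\le-\log n$.

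Let $p=p(x)$ be the minimizer defining $F_0(x)$, and let $q$ be any other representation of $x$. By Pinsker's inequality, $\Psi$ is $1$-strongly convex in $\|\cdot\|_1$. Optimality of $p$ thus gives $\Psi(q)\ge\Psi(p)+\frac12\|q-p\|_1^2$. Taking the inner product of $\sum_j(q_j-p_j)v_j=0$ with $v_i$ gives $q_i-p_i\le\omega\|q-p\|_1$. Therefore
\[
0\le F_0(x)-F_i(x)\le sp_i(x)+\frac{s^2\omega^2}2 .
\]
Say that $x$ \emph{exposes} $i$ if $p_i(x)>1/d$. A point exposes fewer than $d$ indices. If $x$ does not expose $i$, the right-hand side is at most $14\log^3(n)/d$.

Set $f_i=2\eps F_i/\log n$ for $0\le i\le n$. For $i\ge1$, this function has oscillation at most $6\eps\le M$ and minimum at most $-2\eps$. On instance $i$, let the oracle return $f_i(x)$ if $x$ exposes $i$, and $f_0(x)$ otherwise. Its error is a fixed function bounded by $\Delta_0=28\eps\log^2(n)/d$. Note that $\Delta_0\le\Delta$ and $\Delta_0<\eps$.

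Run the method on exact values of $f_0$. Its queries and its output $\widehat x$ expose at most $d(N+1)\le n/2$ indices. For any other index $i$, the run on instance $i$ is identical, and
\[
f_i(\widehat x)-\min f_i\ge2\eps-\Delta_0>\eps .
\]
Averaging over $i$ and the randomness of the method completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calls}]
(a) Draw $\sigma$ uniformly from $\{-1,1\}^d$ and put $p=(5\eps/M)^{\alpha/(\alpha-1)}$. For each $i$, let the realization be $\frac M2p^{-1/\alpha}\sigma_ix_i$ with probability $p/d$. With the remaining probability, let it be zero. Then $\EE V^\alpha=M^\alpha$ and
\[
f(x)-f^*=\frac{5\eps}{2d}\sum_i(1+\sigma_ix_i).
\]
Reveal every queried realization in full. If $N<d/(8p)$, then with probability at least $3/4$ at most $d/2$ signs are revealed. Given the observations, the sum of $\sigma_i\widehat x_i$ over the remaining indices is symmetric. So it is nonnegative with probability at least $1/2$, and then the error is at least $5\eps/4$. The failure probability is at least $3/8>1/3$.

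(b) By affine invariance, assume that the uniform measure on $\cX$ is isotropic. Put $W(v)=h_\cX(v)+h_\cX(-v)$. E.~Milman's mean-width theorem \cite{milman}, as stated in \cite[Corollary 1.7]{bk}, gives $\EE W(z)\le\bar W:=Cd\log^2d$. Define
\[
U=\{v:\|v\|_2^2\le20(N+1),\ W(v)\le20\bar W\},\qquad F(x)=h_U(x)-\la z,x\ra,
\]
where the Gaussian vector $z$ is hidden. We have $0\le h_U\le20\bar W$ on $\cX$. So with probability at least $0.95$, the oscillation of $F$ is at most $40\bar W$.

Treat the output $\widehat x$ as one more query. Each query is a linear measurement of $z$. Let $\Pi$ be the orthogonal projection onto the span of the queries. By induction over the queries, the conditional law of $z$ given the transcript is $\mathcal N(\Pi z,\mathrm{Id}-\Pi)$. Hence $\EE\|\Pi z\|_2^2\le N+1$, and Jensen's inequality gives $\EE W(\Pi z)\le\bar W$. With probability at least $0.9$, we thus have $\Pi z\in U$, and then
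\[
F(\widehat x)=h_U(\widehat x)-\la\Pi z,\widehat x\ra\ge0 .
\]

The body $\cX_0=\cX\cap2\sqrt dB_2^d$ contains at least three quarters of the volume of $\cX$. By (F2), its volume is at least $c^d$. Urysohn's inequality then gives $\EE h_{\cX_0}(z)\ge2c_1d$ for an absolute $c_1>0$. The function $h_{\cX_0}$ is $2\sqrt d$-Lipschitz. So for large $d$, $h_{\cX_0}(z)\ge c_1d$ with probability at least $0.95$. On this event,
\[
\min_\cX F\le2\sqrt{20d(N+1)}-c_1d\le-c_1d/2
\]
whenever $N\le cd$ with $c$ small enough.

Consequently, with probability at least $0.8$, the function $MF/(40\bar W)$ is an admissible instance and the error of the method on it is at least $c_1Md/(80\bar W)$. This exceeds $cM/\log^2d$ for small $c$, which proves (b).
\end{proof}

\end{document}
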